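\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\brho}{\bar\rho}
\newcommand{\hrho}{\hat\rho}
\newcommand{\erho}{\varepsilon_{\rho,k}}
\newcommand{\un}{\mathrm{un}}
\newcommand{\rw}{\mathrm{rw}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\Scal}{\operatorname{Scal}}

\title{Convergence rate of $k$NN graph Laplacians:\\ a short proof by level sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Laplacians adapt to unevenly sampled data when the kernel bandwidth is set by $k$-nearest neighbor ($k$NN) distances. For $N$ samples on a $d$-dimensional manifold and a differentiable affinity, Cheng, Tan and Wu proved that such Laplacians converge pointwise at the rate $O(N^{-2/(d+6)}\sqrt{\log N})$. We give a short, self-contained proof of their theorem, with the same error bound, range of parameters and dependence of the constants on the density. In place of Taylor expansions of the kernel, we compute where a geodesic leaves a level set of the kernel. This one computation supplies the $k$NN estimate, the bias and the variance. The proof needs a $C^3$ density instead of $C^5$, and a $C^1$ kernel instead of $C^3$. It also gives the same rate for the indicator kernel, where fast convergence had been observed numerically.
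\end{abstract}

\section{Introduction}

Graph Laplacians underlie spectral embedding and spectral clustering. Their consistency is usually studied for samples $x_1,\dots,x_N$ drawn from a density $p$ on a $d$-dimensional manifold $\M\subset\R^m$. When $p$ is far from uniform, no single bandwidth suits all the data, and a common remedy is to scale the kernel by $k$NN distances \cite{ZP}. Cheng, Tan and Wu \cite{CTW} studied the affinity
\begin{equation}\label{eq:W}
W_{ij}=\epsilon^{-d/2}\,k_0\!\left(\frac{\|x_i-x_j\|^2}{\epsilon\,\phi(\hrho(x_i),\hrho(x_j))^2}\right),
\end{equation}
where $\hrho$ is the rescaled $k$NN distance and $\phi$ is a symmetric mean such as $\sqrt{uv}$. Their main result \cite[Theorem 3.3]{CTW} says that the un-normalized Laplacian $L_\un$ of this graph converges pointwise at the rate $N^{-2/(d+6)}\sqrt{\log N}$.

The proof in \cite{CTW} rests on three separate integral expansions. The first gives the probability of a small ball and is used for $\hrho$. The second gives the bias: the kernel is truncated and expanded to third order in projected coordinates, which requires estimates on three derivatives of an implicitly defined bandwidth. The third, for $\phi=\max$, bounds the moments of several auxiliary kernels.

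We replace all three by one computation in one variable. With the population bandwidth in place of $\hrho$, the kernel centered at $x$ is a superposition of indicators of distorted balls $\{y:\|y-x\|\le t\,w(y)\}$. Up to a negligible error, a geodesic from $x$ leaves such a ball at a time that is an explicit cubic in $t$. Two further observations finish the proof. The implicit bandwidth is $p^{-1/d}$ times a factor so nearly constant that it can be frozen at $x$, so it need not be differentiated. And a single envelope function controls both random errors. The results are as follows.

\begin{itemize}
\item Theorem \ref{thm:main} is the main theorem of \cite{CTW} at full strength, under weaker assumptions on $p$, $k_0$ and $\phi$. Its entire proof, including the $k$NN estimate, is in Appendices \ref{app:knn} and \ref{app:main}. It uses only the textbook facts listed in Section \ref{sec:prelim}.
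\item Theorem \ref{thm:ext} recovers the results of \cite{CTW} for random-walk and density-corrected Laplacians. Theorem \ref{thm:ind} proves the fast rate for the indicator kernel. Neither is needed for the main theorem.
\end{itemize}

\paragraph{Notation.}
We write $dP=p\,dV$ for the data distribution, $PG=\int G\,dP$, and $P_NG=\frac1N\sum_jG(x_j)$. We set $B(x,t)=\{y\in\M:\|y-x\|\le t\}$ and $\R_+=(0,\infty)$, and $\alpha_d$ is the volume of the unit ball of $\R^d$. The relation $a\ll b$ means $a/b\to0$, and $a\sim b$ means that $a/b$ stays between two positive constants.

Constants denoted by $C$ or implied by $O(\cdot)$ depend at most on $(\M,k_0,\phi)$. Further dependence is shown by a superscript, as in $O^{[f,p]}(\cdot)$. Given the sequences $k=k(N)$ and $\epsilon=\epsilon(N)$, ``large $N$'' refers to a threshold depending on $(\M,p,k_0,\phi)$ but not on the test function $f$. No constant or threshold depends on the point $x$.

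\subsection{Related works}

\paragraph{$k$NN estimation.}
Cheng and Wu \cite{CW} compared $\hrho$ with $p^{-1/d}$ uniformly on $\M$, using Bernstein's inequality on a net and the Lipschitz continuity of the $k$NN distance. The corrected bandwidth of Definition \ref{def:rho} and the estimate in Theorem \ref{thm:knn} are due to \cite{CTW}. Our proof of that estimate is a condensed form of the net argument in these two papers. The expansion for the probability of a ball goes back to Karp and Pinsky \cite{KP} for uniform density; see \cite{WW,DDSC} for general densities. We rederive it along the way.

\paragraph{Convergence of graph Laplacians.}
For fixed bandwidth, the bias expansion and the rate $N^{-2/(d+6)}$ come from \cite{CL,Singer}, and we use the same cancellation of odd terms. Deterministic variable bandwidths are treated in \cite{BH}. For $k$NN graphs with discontinuous kernels, \cite{CG,GNT} obtain the rate $N^{-1/(d+4)}$ up to logarithms.

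The closest work in method is that of Ting, Huang and Jordan \cite{THJ}. They write a kernel as a signed mixture of indicators, approximate each level set by a shifted ball, and identify the limiting operator without a rate. We borrow the mixture representation and, for Theorem \ref{thm:ind}, their bracketing of a random bandwidth by deterministic ones. From \cite{CW,CTW} we keep the division of the error into bias, variance and bandwidth replacement. Our contribution is the way these terms are estimated: the ray formula \eqref{eq:ray}, the frozen profile \eqref{eq:frozen}, and the common envelope of Lemma \ref{lem:env}.

\subsection{Preliminaries}\label{sec:prelim}

\begin{assumption}[Manifold and density]\label{as:data}
$\M\subset\R^m$ is a smooth, compact, connected $d$-dimensional submanifold without boundary, with the induced metric. The samples are i.i.d.\ with density $p\in C^3(\M)$, and $p_{\min}:=\min p>0$.
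\end{assumption}

\paragraph{Riemannian manifold.}
By compactness, the geodesic distance satisfies $\|y-x\|\le d_\M(x,y)\le C\|y-x\|$, and for $0<t\le1$ there is a $t$-net of $\M$ with at most $Ct^{-d}$ points. There is also $s_0>0$ such that $y=\exp_x(s\theta)$, with $0<s\le s_0$ and $\theta\in S^{d-1}\subset T_x\M$, defines polar coordinates around every $x$. In these coordinates $d_\M(x,y)=s$ and
\begin{align}
dV&=\Big(1-\tfrac16\Ric_x(\theta,\theta)s^2+O(s^3)\Big)s^{d-1}\,ds\,d\theta,\label{eq:vol}\\
\|y-x\|&=s\Big(1-\tfrac1{24}\|\Pi_x(\theta,\theta)\|^2s^2+O(s^3)\Big),\label{eq:chord}
\end{align}
where $\Pi$ is the second fundamental form. For \eqref{eq:vol} see \cite[Chapter 9]{Gray}. Equation \eqref{eq:chord} is Taylor's formula for the curve $\gamma(s)=\exp_x(s\theta)$ in $\R^m$, using $\gamma'\cdot\gamma''=0$, $\gamma'\cdot\gamma'''=-\|\gamma''\|^2$ and $\gamma''(0)=\Pi_x(\theta,\theta)$. Odd functions of $\theta$ integrate to zero over $S^{d-1}$, and
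\begin{equation}\label{eq:sphere}
\int d\theta=d\alpha_d,\qquad \int\theta_i\theta_j\,d\theta=\alpha_d\,\delta_{ij}.
\end{equation}
When $d=1$, $d\theta$ is the counting measure on $\{\pm1\}$.

\paragraph{Bernstein's inequality.}
Let $G$ be a deterministic function with $|G|\le1$ and $P|G|\le q$. Then $|G-PG|\le2$ and $G$ has variance at most $q$. Bernstein's inequality \cite[Chapter 2]{BLM} bounds the probability of $|P_NG-PG|>u$ by $2\exp(-Nu^2/(2q+4u/3))$. Hence, if $0<\ell\le Nq$,
\begin{equation}\label{eq:bern}
|P_NG-PG|\le3\sqrt{q\ell/N}\qquad\text{with probability at least }1-2e^{-\ell}.
\end{equation}

\section{Distorted balls and $k$NN estimation}\label{sec:knn}

This section states the geometric lemma and applies it to the $k$NN distance. The proofs are in Appendix \ref{app:knn}.

\subsection{Integrals over distorted balls}

With $\Scal$ denoting the scalar curvature, put
\[
Q=\frac1{2(d+2)}\Big(\frac{\Delta p}{p}+\omega\Big),\qquad
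\omega(x)=\frac{d+2}{12\alpha_d}\int\|\Pi_x(\theta,\theta)\|^2d\theta-\frac13\Scal(x).
\]
These are the functions $Q$ and $\omega$ of \cite{CTW}. Note that $Q\in C^1(\M)$.

\begin{lemma}[Distorted balls]\label{lem:ball}
Under Assumption \ref{as:data}, the following hold for all $x\in\M$ and all $t>0$.

(i) $P(B(x,t))=\alpha_d\,p(x)\,t^d\big(1+Q(x)t^2\big)+O^{[p]}(t^{d+3})$.

(ii) Let $r\in[0,1]$, and let $w:\M\to\R_+$ be continuous. Suppose that some $w_0\in C^3(\M)$ satisfies
\begin{equation}\label{eq:profile}
w_0(x)=1,\qquad\|w_0\|_{C^3}\le\Lambda,\qquad|w(y)-w_0(y)|\le\Lambda r\|y-x\|\quad(y\in\M).
\end{equation}
Let $A_t=\{y\in\M:\|y-x\|\le t\,w(y)\}$. Then, for $f\in C^4(\M)$,
\[
\int_{A_t}(f-f(x))\,dP=\frac{\alpha_d\,p(x)\,t^{d+2}}{2(d+2)}
\Big[\Delta f+2\Big(\frac{\nabla p}{p}+(d+2)\nabla w_0\Big)\cdot\nabla f\Big](x)
+O^{[f,p,\Lambda]}(t^{d+4}+rt^{d+2}).
\]
\end{lemma}

Since the lemma holds for every $t>0$, we can integrate it in $t$ without truncating the kernel.

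\subsection{The bandwidth functions $\hrho$ and $\brho_r$}

Let $\hat R(x)$ be the smallest $t$ for which $B(x,t)$ contains at least $k$ samples, and set
\[
r_k=\Big(\frac{k}{\alpha_dN}\Big)^{2/d},\qquad\hrho=\frac{\hat R}{\sqrt{r_k}},\qquad\brho=p^{-1/d},\qquad\rho_{\max}=\Big(\frac2{p_{\min}}\Big)^{1/d}.
\]
For small $r\ge0$ and every $x$, the function $t\mapsto t^d(1+rQ(x)t^2)$ increases strictly on $[0,\rho_{\max}]$, from $0$ to a value above $1/p_{\min}$. This justifies the following definition from \cite{CTW}.

\begin{definition}[Population bandwidth]\label{def:rho}
For small $r\ge0$, $\brho_r(x)$ is the root in $(0,\rho_{\max})$ of
$t^d(1+rQ(x)t^2)=1/p(x)$.
\end{definition}

We need only one fact about this function.

\begin{lemma}[The correction factor]\label{lem:lambda}
Under Assumption \ref{as:data} and for small $r$, the ratio $\lambda=\brho_r/\brho$ satisfies
\[
\lambda(x)=1+O^{[p]}(r),\qquad|\lambda(y)-\lambda(x)|=O^{[p]}(r\|y-x\|)\qquad(x,y\in\M).
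\]
\end{lemma}

\subsection{Concentration of $\hrho$}

\begin{theorem}[Uniform $k$NN estimate]\label{thm:knn}
Under Assumption \ref{as:data}, let $\log N\ll k\ll N$. For large $N$, with probability greater than $1-N^{-10}$,
\begin{equation}\label{eq:knn}
\erho:=\sup_{x\in\M}\Big|\frac{\hrho(x)}{\brho_{r_k}(x)}-1\Big|
=O^{[p]}\Big(\Big(\frac kN\Big)^{3/d}\Big)+O\Big(\sqrt{\frac{\log N}{k}}\Big).
\end{equation}
The threshold and the first constant depend only on $(\M,p)$, and the second constant only on $d$.
\end{theorem}

\section{Pointwise convergence of the graph Laplacian}\label{sec:main}

Let $m_0=\int_{\R^d}k_0(\|u\|^2)du$ and $m_2=\frac1d\int_{\R^d}\|u\|^2k_0(\|u\|^2)du$. The un-normalized Laplacian of \eqref{eq:W}, evaluated at $x\in\M$, and its limit are
\begin{align*}
L_\un f(x)&=\frac{2}{m_2N\epsilon^{d/2+1}\hrho(x)^2}\sum_{j=1}^N
k_0\!\left(\frac{\|x-x_j\|^2}{\epsilon\,\phi(\hrho(x),\hrho(x_j))^2}\right)\big(f(x_j)-f(x)\big),\\
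\sL_pf&=\Delta f+\Big(1-\frac2d\Big)\frac{\nabla p}{p}\cdot\nabla f.
\end{align*}
The proofs for this section are in Appendix \ref{app:main}.

\subsection{Assumptions on the affinity}

\begin{assumption}[The function $\phi$]\label{as:phi}
$\phi:\R_+^2\to\R_+$ is symmetric and $C^3$, with $\phi(u,u)=u$. There are $L_\phi,\delta_\phi>0$ such that
\[
\Big|\frac{\phi(u',v')}{\phi(u,v)}-1\Big|\le L_\phi\Big(\Big|\frac{u'}u-1\Big|+\Big|\frac{v'}v-1\Big|\Big)
\qquad\text{whenever }\Big|\frac{u'}u-1\Big|,\ \Big|\frac{v'}v-1\Big|\le\delta_\phi.
\]
\end{assumption}

Differentiating $\phi(u,u)=u$ and using symmetry gives $\partial_2\phi(u,u)=1/2$.

\begin{assumption}[The function $k_0$]\label{as:k0}
$k_0:[0,\infty)\to[0,\infty)$ is continuous, not identically zero, and $C^1$ on $\R_+$. There are $c_0,c_1>0$ with $|k_0(t)|+|k_0'(t)|\le c_0e^{-c_1t}$ for $t>0$.
\end{assumption}

\subsection{Fast rate of $L_\un$}

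\begin{theorem}[Fast rate of $L_\un$]\label{thm:main}
Under Assumptions \ref{as:data}--\ref{as:k0}, let $\epsilon\to0$, $\log N\ll N\epsilon^{d/2}$ and $\log N\ll k\ll N$. For large $N$, any $f\in C^4(\M)$ and any $x\in\M$, with probability greater than $1-5N^{-10}$, the bound \eqref{eq:knn} holds and
\begin{equation}\label{eq:main}
|L_\un f(x)-\sL_pf(x)|=O^{[f,p]}(\epsilon+r_k)
+O\left(\|\nabla f\|_\infty\,p(x)^{1/d}\left(\frac{\erho}{\sqrt\epsilon}+\sqrt{\frac{\log N}{N\epsilon^{d/2+1}}}\right)\right).
\end{equation}
If $\epsilon\sim N^{-2/(d+6)}$ and $k\sim N^{6/(d+6)}$, the error is $O^{[f,p]}(N^{-2/(d+6)}\sqrt{\log N})$.
\end{theorem}

\begin{remark}[Comparison of hypotheses]
The conclusion is that of \cite[Theorem 3.3]{CTW}. In particular, the second constant in \eqref{eq:main} is independent of $p$ and $f$. That theorem assumes in addition that $p\in C^5$, that $k_0$ has three exponentially decaying derivatives, and that $\phi$ lies between constant multiples of $\min$ and $\max$.
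\end{remark}

\subsection{Proof overview}\label{sec:overview}

Assume the hypotheses of Theorem \ref{thm:main}, fix $x$, and write $r=r_k$, $F=f-f(x)$ and $K(u)=k_0(u^2)$. Define the deterministic quantities
\[
h=\sqrt\epsilon\,\brho_r(x),\qquad
w(y)=\frac{\phi(\brho_r(x),\brho_r(y))}{\brho_r(x)},\qquad
\tau(y)=\frac{\|y-x\|}{h\,w(y)}.
\]
Thus $\{\tau\le u\}$ is the distorted ball $A_{hu}$. By Lemma \ref{lem:lambda},
\begin{equation}\label{eq:h}
p(x)h^d=\lambda(x)^d\epsilon^{d/2}=\big(1+O^{[p]}(r)\big)\epsilon^{d/2}.
\end{equation}
The random bandwidth enters only through the ratios
\[
\xi=\frac{\hrho(x)}{\brho_r(x)},\qquad\zeta(y)=\frac{\phi(\hrho(x),\hrho(y))}{\phi(\brho_r(x),\brho_r(y))},
\]
and the definition of $L_\un$ reads
\begin{equation}\label{eq:L}
L_\un f(x)=\frac{2}{m_2\epsilon^{d/2}h^2}\,P_N\big[\xi^{-2}K(\tau/\zeta)F\big].
\end{equation}

\paragraph{$\bullet$ Step 1. The bias.}
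Replace $\xi$ and $\zeta$ by $1$ and $P_N$ by $P$ in \eqref{eq:L}. The result is computed by integrating Lemma \ref{lem:ball}(ii) over the radius.

\begin{lemma}[Bias]\label{lem:bias}
For large $N$,
\[
\frac{2}{m_2\epsilon^{d/2}h^2}\,P[K(\tau)F]=\sL_pf(x)+O^{[f,p]}(\epsilon+r).
\]
\end{lemma}

\paragraph{$\bullet$ Step 2. One envelope.}
Since $K$ and $K'$ decay faster than any exponential, the next lemma bounds every remaining summand by a multiple of $e^{-\tau}$. Its constants do not depend on $p$.

\begin{lemma}[Envelope]\label{lem:env}
For large $N$, we have $|F|\le C\|\nabla f\|_\infty\,h\,e^{\tau}$ on $\M$, and $Pe^{-\tau}\le C\epsilon^{d/2}$.
\end{lemma}

\paragraph{$\bullet$ Step 3. The random errors.}
The mean value theorem removes $\xi$ and $\zeta$ from \eqref{eq:L}. Bernstein's inequality, applied to $e^{-\tau}$ and to $K(\tau)F$, then gives \eqref{eq:main}.

\section{Theoretical extensions}\label{sec:ext}

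The proofs for this section are in Appendix \ref{app:ext}.

\subsection{Random-walk and density-corrected Laplacians}

For $\alpha\in\{0,1\}$ and fixed $x$, put
\[
W^{(\alpha)}(y)=\epsilon^{-d/2}k_0\!\left(\frac{\|x-y\|^2}{\epsilon\,\phi(\hrho(x),\hrho(y))^2}\right)
\left(\frac{\hrho(x)}{\phi(\hrho(x),\hrho(y))}\right)^{2\alpha},\qquad
D^{(\alpha)}=\frac{P_NW^{(\alpha)}}{m_0},
\]
and define
\[
L^{(\alpha)}_\un f(x)=\frac{2P_N[W^{(\alpha)}F]}{m_2\,\epsilon\,\hrho(x)^2},\qquad
L^{(\alpha)}_\rw f(x)=\frac{L^{(\alpha)}_\un f(x)}{D^{(\alpha)}},\qquad
\sL_p^{(\alpha)}f=\Delta f+\Big(1+\frac{2(\alpha-1)}d\Big)\frac{\nabla p}p\cdot\nabla f.
\]
In the notation of \cite{CTW}, these are $L_\un,L_\rw,\sL_p$ for $\alpha=0$, and $\widetilde L_\un,\widetilde L_\rw,\Delta_p$ for $\alpha=1$.

\begin{theorem}[Other normalizations]\label{thm:ext}
In the setting of Theorem \ref{thm:main}, let $\alpha\in\{0,1\}$. The right side of \eqref{eq:main} bounds $|L^{(\alpha)}_\un f(x)-\sL^{(\alpha)}_pf(x)|$ with probability greater than $1-5N^{-10}$. It bounds $|L^{(\alpha)}_\rw f(x)-\sL^{(\alpha)}_pf(x)|$ with probability greater than $1-7N^{-10}$. On both events \eqref{eq:knn} holds.
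\end{theorem}

\subsection{The indicator kernel}

For an indicator $k_0$ and a differentiable $\phi$, the rate stated in \cite[Section 6]{CTW} is $N^{-1/(d+4)}\sqrt{\log N}$. The experiment with kernel (iv) in \cite[Section 5.2]{CTW} suggests that the fast rate holds. We confirm this.

\begin{theorem}[Fast rate for the indicator kernel]\label{thm:ind}
Under Assumptions \ref{as:data} and \ref{as:phi}, let $k_0=\one_{[0,\tau_0^2]}$ with $\tau_0>0$, and let $\epsilon\sim N^{-2/(d+6)}$, $k\sim N^{6/(d+6)}$ and $\alpha\in\{0,1\}$. For large $N$, any $f\in C^4(\M)$ and any $x\in\M$, with probability greater than $1-9N^{-10}$, both $L^{(\alpha)}_\un f(x)$ and $L^{(\alpha)}_\rw f(x)$ equal
\[
\sL^{(\alpha)}_pf(x)+O^{[f,p]}\big(N^{-2/(d+6)}\sqrt{\log N}\big).
\]
\end{theorem}

\section{Discussion}

\paragraph{The source of the fast rate.}
The bias is of order $\epsilon$ rather than $\sqrt\epsilon$ because Lemma \ref{lem:ball}(ii) has no term in $t^{d+3}$. This cancellation takes place on each level set separately, so it depends on the smoothness of $\phi$ and not on that of $k_0$.

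\paragraph{Limitations.}
For $\phi=\max$ or $\min$, the first-order coefficient of $w$ along a ray is not odd in the direction. The parity argument then fails, and we make no claim for these affinities. We also do not address the convergence of eigenvalues or eigenvectors.

\appendix
\numberwithin{equation}{section}

\section{Proofs in Section \ref{sec:knn}}\label{app:knn}

\begin{proof}[Proof of Lemma \ref{lem:ball}]
In this proof the implied constants may depend on $p$ and $\Lambda$, and in part (ii) on $f$. The ball $B(x,t)$ is the set $A_t$ for $w=w_0\equiv1$ and $r=0$.

For $t$ above any fixed positive constant, both claims are trivial: the left sides are bounded, and the remainders dominate the main terms. So let $t$ be small. Since $w$ is bounded, there is a constant $C_1\ge2$ such that $A_t$ lies within geodesic distance $C_1t\le s_0$ of $x$.

\smallskip\noindent$\bullet$ \emph{The ray formula.}
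Fix $\theta$ and let $I=\{s\in[0,C_1t]:\exp_x(s\theta)\in A_t\}$. Multiply the inequality $\|y-x\|\le t\,w(y)$ by $s/\|y-x\|$. By \eqref{eq:chord} and \eqref{eq:profile}, it becomes
\[
s\le t\big(1+as+bs^2+O(s^3+rs)\big),\qquad
a=\nabla w_0(x)\cdot\theta,\quad b=\tfrac12\nabla^2w_0|_x(\theta,\theta)+\tfrac1{24}\|\Pi_x(\theta,\theta)\|^2.
\]
Here $a$ is odd in $\theta$ and $b$ is even. Put
\[
\psi(s)=s-t(1+as+bs^2),\qquad\sigma=t+at^2+(a^2+b)t^3.
\]
For small $t$ we have $\sigma\in[0,C_1t]$ and $\psi'\ge1/2$ on $[0,C_1t]$, and substitution gives $\psi(\sigma)=O(t^4)$. The condition $s\in I$ therefore reads $\psi(s)-\psi(\sigma)\le O(t^4+rt^2)$. It follows that $I$ and $[0,\sigma]$ agree outside an interval of length $O(t^4+rt^2)$ around $\sigma$. Expanding $\sigma^n/n$, we get for $d\le n\le d+3$
\begin{equation}\label{eq:ray}
\int_Is^{n-1}ds=\frac{t^n}{n}+a\,t^{n+1}+\Big(b+\frac{n+1}2a^2\Big)t^{n+2}+O(t^{n+3}+rt^{n+1}).
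\end{equation}
Also, \eqref{eq:vol} and Taylor's formula give
\begin{equation}\label{eq:dP}
dP=\big(p_0+p_1s+p_2s^2+O(s^3)\big)s^{d-1}\,ds\,d\theta,
\end{equation}
with $p_0=p(x)$, $p_1=\nabla p(x)\cdot\theta$ and $p_2=\frac12\nabla^2p|_x(\theta,\theta)-\frac16p_0\Ric_x(\theta,\theta)$.

\smallskip\noindent$\bullet$ \emph{Proof of (i).}
Here $a=r=0$ and $b=\|\Pi_x(\theta,\theta)\|^2/24$. By \eqref{eq:ray} and \eqref{eq:dP}, the ray in direction $\theta$ contributes
\[
\frac{p_0}{d}t^d+\frac{p_1}{d+1}t^{d+1}+\Big(p_0b+\frac{p_2}{d+2}\Big)t^{d+2}+O(t^{d+3}).
\]
By \eqref{eq:sphere}, the three coefficients integrate over $\theta$ to $\alpha_dp_0$, to $0$, and to
\[
p_0\int b\,d\theta+\frac{\alpha_d}{d+2}\Big(\frac12\Delta p(x)-\frac16p_0\Scal(x)\Big)=\alpha_d\,p_0\,Q(x).
\]

\smallskip\noindent$\bullet$ \emph{Proof of (ii).}
Multiplying \eqref{eq:dP} by the Taylor expansion of $f-f(x)$ gives
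\[
(f-f(x))\,dP=\big(g_1s+g_2s^2+g_3s^3+O(s^4)\big)s^{d-1}\,ds\,d\theta,
\]
where $g_j(-\theta)=(-1)^jg_j(\theta)$ and
\[
g_1=p_0\,\nabla f(x)\cdot\theta,\qquad g_2=\tfrac12p_0\nabla^2f|_x(\theta,\theta)+p_1\,\nabla f(x)\cdot\theta.
\]
By \eqref{eq:ray}, the ray in direction $\theta$ contributes
\[
\frac{g_1}{d+1}t^{d+1}+\Big(ag_1+\frac{g_2}{d+2}\Big)t^{d+2}
+\Big(\Big(b+\frac{d+2}2a^2\Big)g_1+ag_2+\frac{g_3}{d+3}\Big)t^{d+3}+O(t^{d+4}+rt^{d+2}).
\]
The coefficients of $t^{d+1}$ and $t^{d+3}$ are odd in $\theta$ and integrate to zero. By \eqref{eq:sphere}, the coefficient of $t^{d+2}$ integrates to
\[
\alpha_d\Big[p\,\nabla w_0\cdot\nabla f+\frac1{d+2}\Big(\frac p2\Delta f+\nabla p\cdot\nabla f\Big)\Big](x),
\]
as claimed.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lambda}]
Definition \ref{def:rho} says that $\lambda^{-d}=1+rQ\brho_r^2$. Since $\brho_r<\rho_{\max}$, this gives $\lambda=1+O^{[p]}(r)$. Dividing the same equation by $\lambda^2$ gives
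\[
\lambda^{-d-2}-\lambda^{-2}=rQ\brho^2.
\]
As a function of $\lambda$, the left side has derivative $-d$ at $1$, so it has a Lipschitz inverse near that point. The right side is $r$ times a fixed $C^1$ function on $\M$. The second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:knn}]
Write $r=r_k$ and $\bar R=\sqrt r\,\brho_r$, so that $\hrho/\brho_r=\hat R/\bar R$. Recall that $k/N=\alpha_dr^{d/2}$ and $rQ\brho_r^2=\lambda^{-d}-1$. For $z\in\M$ and $u\in[1/2,2]$, Lemma \ref{lem:ball}(i) then gives
\[
\Big|\frac NkP\big(B(z,u\bar R(z))\big)-V_z(u)\Big|\le C_pr^{3/2},\qquad
V_z(u)=\lambda(z)^du^d+(1-\lambda(z)^d)u^{d+2},
\]
with $C_p$ depending on $(\M,p)$. Set
\[
\ell=(2d+11)\log N,\qquad\delta=2C_pr^{3/2}+10\sqrt{\ell/k},\qquad B_\pm=B\big(z,(1\pm\delta)\bar R(z)\big).
\]
We have $V_z(1)=1$, $\delta\to0$, and $\lambda\to1$ uniformly. For large $N$, therefore, $V_z'\ge1/2$ on $[1-\delta,1+\delta]$, and
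\[
\frac NkP(B_-)\le1-5\sqrt{\ell/k},\qquad1+5\sqrt{\ell/k}\le\frac NkP(B_+)\le2.
\]
Apply \eqref{eq:bern} to the indicators of $B_\pm$ with $q=2k/N$. With probability at least $1-4e^{-\ell}$,
\[
\frac Nk|P_N(B_\pm)-P(B_\pm)|\le3\sqrt{2\ell/k}<5\sqrt{\ell/k}.
\]
Then $B_-$ contains fewer than $k$ samples and $B_+$ more than $k$, so $|\hat R(z)-\bar R(z)|\le\delta\bar R(z)$. This holds at all points $z$ of a fixed $N^{-2}$-net, except with probability $CN^{2d}e^{-\ell}<N^{-10}$.

The function $\hat R$ is $1$-Lipschitz by the triangle inequality. For large $N$, $\bar R=\sqrt r\,\lambda\brho$ is also $1$-Lipschitz by Lemma \ref{lem:lambda}; moreover $\bar R\ge1/N$ and $3/N\le\delta\le1$. Comparing any $y\in\M$ with its nearest net point gives
\[
|\hat R(y)-\bar R(y)|\le\delta\bar R(y)+3N^{-2}\le2\delta\bar R(y).
\]
Hence $\erho\le2\delta$, which is \eqref{eq:knn}.
\end{proof}

\section{Proofs in Section \ref{sec:main}}\label{app:main}

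We use the notation of Section \ref{sec:overview}.

\subsection{Step 1: the bias}

\begin{proof}[Proof of Lemma \ref{lem:bias}]
In the definition of $w$, write $\brho_r(y)=\lambda(y)\brho(y)$ and freeze $\lambda$ at $x$:
\begin{equation}\label{eq:frozen}
w_0(y)=\frac{\phi\big(\brho_r(x),\lambda(x)\brho(y)\big)}{\brho_r(x)}.
\end{equation}
Then $w_0(x)=1$. The functions $\phi$ and $\brho$ are $C^3$, and the arguments of $\phi$ in $w$ and $w_0$ stay in a fixed compact square in $\R_+^2$. By Lemma \ref{lem:lambda}, \eqref{eq:profile} thus holds with $\Lambda=O^{[p]}(1)$. Since $\partial_2\phi=1/2$ on the diagonal,
\[
\nabla w_0(x)=\frac{\nabla\brho(x)}{2\brho(x)}=-\frac1{2d}\frac{\nabla p(x)}{p(x)}.
\]
As $2(1-\frac{d+2}{2d})=1-\frac2d$, the bracket in Lemma \ref{lem:ball}(ii) equals $\sL_pf(x)$.

Now $K(\tau)=-\int_0^\infty K'(u)\one_{\{\tau\le u\}}\,du$, and integration by parts gives
\[
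-\frac{\alpha_d}{d+2}\int_0^\infty K'(u)u^{d+2}du=\alpha_d\int_0^\infty K(u)u^{d+1}du=m_2.
\]
All moments of $|K'|$ are finite. Fubini's theorem and Lemma \ref{lem:ball}(ii) therefore yield
\[
P[K(\tau)F]=-\int_0^\infty K'(u)\int_{A_{hu}}F\,dP\,du
=\frac{m_2}2\,p(x)h^{d+2}\sL_pf(x)+O^{[f,p]}(h^{d+4}+rh^{d+2}).
\]
Divide by $\frac{m_2}2\epsilon^{d/2}h^2$ and use \eqref{eq:h}.
\end{proof}

\subsection{Step 2: the envelope}

\begin{proof}[Proof of Lemma \ref{lem:env}]
By \eqref{eq:profile}, $w=O^{[p]}(1)$ and $|w(y)-1|=O^{[p]}(\|y-x\|)$. Since $\|y-x\|=h\tau w$, we get $|w-1|=O^{[p]}(h\tau)$. As $h\to0$, this gives $w\le1+\tau$ for large $N$, and hence
\begin{equation}\label{eq:dist}
\|y-x\|\le h\,\tau(y)(1+\tau(y))\le2h\,e^{\tau(y)}\qquad(y\in\M).
\end{equation}
The first claim follows because $|F(y)|\le\|\nabla f\|_\infty d_\M(x,y)\le C\|\nabla f\|_\infty\|y-x\|$.

By \eqref{eq:dist}, $\{\tau\le u\}\subset B(x,hu(1+u))$. Lemma \ref{lem:ball}(i) then gives
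\[
Pe^{-\tau}=\int_0^\infty e^{-u}P(\tau\le u)\,du\le Cp(x)h^d+O^{[p]}(h^{d+2}).
\]
By \eqref{eq:h}, this is at most $C\epsilon^{d/2}$ for large $N$.
\end{proof}

\subsection{Step 3: the final bound}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\eta=\sqrt{\log N/(N\epsilon^{d/2})}$, which tends to $0$. By Lemma \ref{lem:env} and \eqref{eq:bern} with $\ell=10\log N$, any deterministic $G$ with $|G|\le Me^{-\tau}$ satisfies
\begin{equation}\label{eq:conc}
|P_NG-PG|\le CM\epsilon^{d/2}\eta\qquad\text{with probability at least }1-2N^{-10}.
\end{equation}
Apply this to $G=e^{-\tau}$ with $M=1$, and to $G=K(\tau)F$ with $M=C\|\nabla f\|_\infty h$. Together with Theorem \ref{thm:knn}, this gives an event of probability greater than $1-5N^{-10}$ on which \eqref{eq:knn} holds and
\begin{equation}\label{eq:good}
P_Ne^{-\tau}\le C\epsilon^{d/2},\qquad
\big|P_N[K(\tau)F]-P[K(\tau)F]\big|\le C\|\nabla f\|_\infty\,h\,\epsilon^{d/2}\eta.
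\end{equation}

On this event $\erho=o(1)$. So $|\xi-1|\le\erho$ and, by Assumption \ref{as:phi}, $|\zeta-1|\le2L_\phi\erho$; in particular $\xi$ and $\zeta$ lie in $[1/2,2]$. By Assumption \ref{as:k0}, for every $u\ge0$ the map $(\xi,\zeta)\mapsto\xi^{-2}K(u/\zeta)$ has gradient of norm at most $Ce^{-2u}$ on $[1/2,2]^2$. The mean value theorem and Lemma \ref{lem:env} give, at every point of $\M$,
\begin{equation}\label{eq:replace}
\big|\xi^{-2}K(\tau/\zeta)-K(\tau)\big|\,|F|\le C\erho\|\nabla f\|_\infty\,h\,e^{-\tau}.
\end{equation}
This bound is pointwise, so it may be averaged over the samples even though $\xi$ and $\zeta$ depend on them. With \eqref{eq:L} and \eqref{eq:good}, we obtain
\[
\Big|L_\un f(x)-\frac{2}{m_2\epsilon^{d/2}h^2}P[K(\tau)F]\Big|\le C\|\nabla f\|_\infty\,\frac{\erho+\eta}{h}.
\]
By \eqref{eq:h}, $1/h\le2p(x)^{1/d}/\sqrt\epsilon$ for large $N$. Lemma \ref{lem:bias} now gives \eqref{eq:main}.

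Finally, let $\epsilon\sim N^{-2/(d+6)}$ and $k\sim N^{6/(d+6)}$. Then $r\sim\epsilon$ and $k\sim N\epsilon^{d/2}\sim\epsilon^{-3}$. Hence $\erho$ and $\eta$ are $O^{[p]}(\epsilon^{3/2}\sqrt{\log N})$, and \eqref{eq:main} is $O^{[f,p]}(\epsilon\sqrt{\log N})$.
\end{proof}

\section{Proofs in Section \ref{sec:ext}}\label{app:ext}

\begin{proof}[Proof of Theorem \ref{thm:ext}]
In the notation of Section \ref{sec:overview},
\[
\epsilon^{d/2}W^{(\alpha)}=(\xi/\zeta)^{2\alpha}K(\tau/\zeta)\,w^{-2\alpha}.
\]
By compactness $1/w=O^{[p]}(1)$. Since $|w-1|=O^{[p]}(h\tau)$, we have $w^{-2\alpha}\le1+\tau\le e^\tau$ for large $N$.

\smallskip\noindent$\bullet$ \emph{Bias.}
The measure $w^{-2\alpha}dP$ has the expansion \eqref{eq:dP} with $p_1$ replaced by $p_1-2\alpha ap_0$, with another even coefficient $p_2$, and with remainder $O^{[p]}(s^3+rs)$. The extra term $rs$ contributes $O^{[f,p]}(rt^{d+2})$ to the integral of $F$ over $A_t$. So the proof of Lemma \ref{lem:ball}(ii) applies to this measure, with $(d+2-2\alpha)\nabla w_0$ in place of $(d+2)\nabla w_0$. For the mass of $A_t$, the coefficient of $t^{d+1}$ given by \eqref{eq:ray} is odd in $\theta$. Thus, for all $t>0$,
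\begin{equation}\label{eq:levels}
\begin{aligned}
\int_{A_t}Fw^{-2\alpha}dP&=\frac{\alpha_d\,p(x)\,t^{d+2}}{2(d+2)}\sL^{(\alpha)}_pf(x)+O^{[f,p]}(t^{d+4}+rt^{d+2}),\\
\int_{A_t}w^{-2\alpha}dP&=\alpha_d\,p(x)\,t^d+O^{[p]}(t^{d+2}+rt^{d+1}).
\end{aligned}
\end{equation}
Set $t=hu$ and integrate against $-K'(u)\,du$ as in Lemma \ref{lem:bias}. Since $-\alpha_d\int_0^\infty K'(u)u^ddu=m_0$, we get
\begin{equation}\label{eq:means}
\frac{2P[K(\tau)w^{-2\alpha}F]}{m_2\epsilon^{d/2}h^2}=\sL^{(\alpha)}_pf(x)+O^{[f,p]}(\epsilon+r),\qquad
\frac{P[K(\tau)w^{-2\alpha}]}{m_0\epsilon^{d/2}}=1+O^{[p]}(\epsilon+r).
\end{equation}

\smallskip\noindent$\bullet$ \emph{Random errors.}
We have $K(\tau)\le Ce^{-3\tau}$. On the event of Theorem \ref{thm:knn}, the mean value theorem gives
\begin{equation}\label{eq:replace2}
\big|\xi^{-j}(\xi/\zeta)^{2\alpha}K(\tau/\zeta)-K(\tau)\big|\le C\erho\,e^{-3\tau},\qquad j=0,2.
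\end{equation}
One factor $e^{-\tau}$ absorbs $w^{-2\alpha}$. Use the case $j=2$ in place of \eqref{eq:replace}, and apply \eqref{eq:conc} to $e^{-\tau}$ and $K(\tau)w^{-2\alpha}F$. This proves the bound for $L^{(\alpha)}_\un$ exactly as in Theorem \ref{thm:main}. The case $j=0$, with \eqref{eq:conc} applied also to $K(\tau)w^{-2\alpha}$, gives
\[
D^{(\alpha)}=1+O^{[p]}(\epsilon+r)+O(\erho+\eta).
\]
The total probability of failure is less than $7N^{-10}$.

\smallskip\noindent$\bullet$ \emph{The quotient.}
For large $N$ we have $D^{(\alpha)}\ge1/2$, so
\[
|L^{(\alpha)}_\rw f(x)-\sL^{(\alpha)}_pf(x)|\le2|L^{(\alpha)}_\un f(x)-\sL^{(\alpha)}_pf(x)|+2|\sL^{(\alpha)}_pf(x)|\,|D^{(\alpha)}-1|.
\]
For the part $\epsilon+r$ of $|D^{(\alpha)}-1|$, use $\sL^{(\alpha)}_pf(x)=O^{[f,p]}(1)$. For the part $\erho+\eta$, use
\[
|\sL^{(\alpha)}_pf(x)|\le C\|\nabla f\|_\infty/h+O^{[f,p]}(\epsilon+r),
\]
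which follows from \eqref{eq:means} and Lemma \ref{lem:env}. Both products are bounded by the right side of \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ind}]
The preceding proof used the derivative of $K$ only to obtain \eqref{eq:means} and \eqref{eq:replace2}. Now $K(\tau)$ is the indicator of $A_{h\tau_0}$, while $m_0=\alpha_d\tau_0^d$ and $m_2=\alpha_d\tau_0^{d+2}/(d+2)$. So \eqref{eq:means} follows from \eqref{eq:levels} at $t=h\tau_0$.

On the event of Theorem \ref{thm:knn}, we have $|\zeta-1|\le\beta$ for a deterministic $\beta=O^{[p]}(\epsilon^{3/2}\sqrt{\log N})$. Hence $K(\tau/\zeta)=K(\tau)$ outside the deterministic shell
\[
S=A_{h\tau_0(1+\beta)}\setminus A_{h\tau_0(1-\beta)},
\]
and \eqref{eq:replace2} holds with $C\one_S$ added to its right side. It remains to bound the effect of this term.

Take $n=d$ in \eqref{eq:ray} and subtract the formulas for the two radii. Since $dP\le O^{[p]}(1)\,s^{d-1}ds\,d\theta$, this gives
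\[
P(S)=O^{[p]}\big(h^d(\beta+h^3+rh)\big).
\]
For large $N$ we have $\one_S\le e^{2\tau_0}e^{-\tau}$. By \eqref{eq:conc}, outside a further event of probability at most $2N^{-10}$,
\[
\epsilon^{-d/2}P_N(S)=O^{[p]}(\beta+h^3+rh+\eta)=O^{[p]}(\epsilon^{3/2}\sqrt{\log N}).
\]
On $S$ we have $w^{-2\alpha}\le C$ and $|F|\le C\|\nabla f\|_\infty h$. The shell therefore adds $O^{[f,p]}(\epsilon\sqrt{\log N})$ to the error of $L^{(\alpha)}_\un f(x)$, and $O^{[p]}(\epsilon^{3/2}\sqrt{\log N})$ to that of $D^{(\alpha)}$. Thus $L^{(\alpha)}_\un f(x)-\sL^{(\alpha)}_pf(x)$ and $D^{(\alpha)}-1$ are both $O^{[f,p]}(\epsilon\sqrt{\log N})$, and both claims follow.
\end{proof}

\end{document}
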